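# Robust facility location for all budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ demand points in the plane with integer coordinates between $0$ and $2^L$, served under Manhattan distances by one facility that may be placed anywhere. In the model of Carrizosa and Nickel, the robustness of a location is the smallest error in the demand estimate that pushes the transportation cost over a given budget. As the budget varies, the most robust location moves through the grid spanned by the demand points. We determine how many cells it can visit when errors are measured by a fixed $l_p$ norm and $c_p\log n\le L\le n$, for a suitable constant $c_p$. The worst case is $\Theta(n)$ for $p=1$ and $p=\infty$, $\Theta(n^2)$ for $1<p<2$, $\Theta(n^{3/2}L^{1/2})$ for $p=2$, and $\Theta(n^{1+1/p}L^{1-2/p}+nL)$ for $2<p<\infty$. The same bounds hold for the efficient set of the biobjective cost–robustness problem. For $p=2$ we compute the whole trajectory with a number of arithmetic operations within a factor $O(\log n)$ of its worst-case size.

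**Key words:** Location, Robustness, Manhattan metric, Parametric programming, Biobjective optimization, Lower bounds

## 1 Introduction

A planner who sites a facility seldom knows the demand exactly, and often the budget is open to negotiation as well. Let $A\subset\mathbb R^2$ be a set of at most $n$ demand points, and let $d_a(x)=|x_1-a_1|+|x_2-a_2|$. Serving the demand $\omega=(\omega_a)_{a\in A}$ from $x$ costs

$$TC(\omega,x)=\sum_{a\in A}\omega_a d_a(x).$$

Given an estimate $\hat\omega$, a budget $B$ and a norm on the space of demands, Carrizosa and Nickel [1] define the robustness of $x$ as

$$\rho_B(x)=\inf\{\|\omega-\hat\omega\| : TC(\omega,x)>B,\ \omega\ge0\}.$$

The horizontal and vertical lines through the demand points divide the plane into at most $(n+1)^2$ closed rectangles, called *cells*. The search procedure of [1] maximizes $\rho_B$ after examining only $O(n)$ of them, and takes $O(n\log n)$ time when errors are measured by the maximum norm. That paper closes by proposing the biobjective problem in which cost and robustness are optimized together.

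We ask whether the linear number of cells survives this extension. Let the *trajectory* $\mathcal X$ be the set of points of $\mathbb R^2$ that are most robust for some budget larger than the minimum estimated cost. Apart from points of minimum cost, these are exactly the points that are efficient in the biobjective problem for some such budget (Proposition 2.1). Call a cell *active* if it meets $\mathcal X$. A procedure that builds $\mathcal X$ cell by cell has to account for all active cells.

The closest earlier work falls into three groups.

1. *Multicriteria planar location.* For $l_1$ and $l_\infty$ errors, our problem becomes the median–center problem of McGinnis and White [9] and the problem with two median objectives of Hamacher and Nickel [6], respectively. Ordered median objectives are treated in [10], and with squared Euclidean distances in [11]. These models do not cover $l_p$ errors with $1<p<\infty$ under Manhattan distances.
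2. *Uncertainty sets of variable size.* Chassein and Goerigk [2] relate robust solutions for all sizes of an uncertainty set to a bicriteria problem, and bound their number for shortest path problems. Proposition 2.1 is a reformulation of the same kind.
3. *Solution paths of parametric quadratic programs.* Such paths can have exponentially many pieces when the dimension grows [5], [8], and Li and Singer [7] study how perturbing the data shortens them. Here the dimension is two, and the question is which growth rate between $n$ and $n^2$ occurs.

For $1<p<\infty$ we know of no earlier superlinear lower bound on the number of active cells, and of no upper bound better than quadratic.

Let $K_p(n,L)$ be the largest number of active cells for the $l_p$ error norm, over all positive estimates $\hat\omega$ and all sets $A\subseteq\{0,\dots,2^L\}^2$ with $2\le|A|\le n$. We prove that for each fixed $p$ there is a constant $c_p$ such that, for $c_p\log n\le L\le n$,

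$$
K_p(n,L)=\begin{cases}
\Theta(n) & \text{if } p=1 \text{ or } p=\infty,\\
\Theta(n^2) & \text{if } 1<p<2,\\
\Theta(n^{3/2}L^{1/2}) & \text{if } p=2,\\
\Theta(n^{1+1/p}L^{1-2/p}+nL) & \text{if } 2<p<\infty.
\end{cases}\tag{1.1}
$$

The first line is elementary and is included for completeness. The others show that the linear count fails for every remaining $l_p$ norm. Moreover, for coordinates bounded by a sufficiently large power of $n$ (depending on $p$), the exponent of $n$ drops abruptly from $2$ to $3/2$ at the Euclidean norm.

Section 2 rewrites the problem as a parametric convex program. Section 3 proves the upper bounds, constructs instances that attain them, and gives the algorithm for $p=2$. Conclusions follow, and a counting lemma is proved in the Appendix.

## 2 The model with a variable budget

Throughout we assume

$$2\le|A|\le n\quad\text{and}\quad\hat\omega_a>0\ \text{ for all }a\in A.\tag{A1}$$

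Except in Example 3.1, the error norm is $l_p$. Constants in asymptotic notation depend only on $p$. Write

$$d(x)=(d_a(x))_{a\in A},\qquad F(x)=TC(\hat\omega,x),\qquad D(x)=\|d(x)\|^\circ,$$

where $\|\cdot\|^\circ$ is the dual norm. By (A1), $D$ is positive. The minimizers of $F$ are the *Weber points*, and $z^*$ denotes their cost. For every absolute error norm, Proposition 2.2 of [1] states that

$$\rho_B(x)=\max\Big\{0,\frac{B-F(x)}{D(x)}\Big\}.$$

Only budgets $B>z^*$ are considered.

### 2.1 Some reformulations

We use Dinkelbach's parametrization [4]. For $r>0$, let $Y(r)$ be the set of minimizers of $F+rD$. Call a point *$B$-efficient* if it is Pareto optimal for minimizing $F$ and maximizing $\rho_B$.

**Proposition 2.1.**

1. *The sets of most robust locations, for the budgets $B>z^*$, are exactly the sets $Y(r)$, $r>0$. Each of them lies in a single cell, and so does the set of Weber points.*
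2. *Every $B$-efficient point is a Weber point or belongs to $\mathcal X$. Every point of $\mathcal X$ is $B$-efficient for all sufficiently large $B$.*

*Proof.* For $r>0$, the maximum of $\rho_B$ equals $r$ if and only if the minimum of $F+rD$ equals $B$. In that case both are attained at the same points.

On the convex set $Y(r)$, the convex functions $rD$ and $\hat\omega_a|x_j-a_j|$, for $a\in A$ and $j=1,2$, have a constant sum. Each is therefore affine there, so no grid line has points of $Y(r)$ strictly on both sides. The same argument applies with $r=0$. This proves part 1.

Let $x$ be $B$-efficient with $F(x)>z^*$. Then $\rho_B(x)>0$, since otherwise a Weber point dominates $x$. Efficiency implies that $x$ minimizes $F+\rho_B(x)D$ subject to $F\le F(x)$. Slater's condition holds, so $x$ minimizes $(1+\nu)F+\rho_B(x)D$ for some $\nu\ge0$. Thus $x\in\mathcal X$.

Conversely, let $x$ be most robust for $B'$, and let $B>B'$. If $F(y)\le F(x)$, then $F(y)<B'$ and

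$$\rho_B(y)=\rho_{B'}(y)\,\frac{B-F(y)}{B'-F(y)}.$$

The first factor is positive and at most $\rho_{B'}(x)$. The second is strictly increasing in $F(y)$. Hence $y$ does not dominate $x$. □

A cell meets at most nine cells, itself included. Consequently (1.1) also gives the worst-case number of cells met by the $B$-efficient set, when $B$ is part of the instance.

### 2.2 Optimality conditions

Let $1<p<\infty$ and put

$$\beta=\frac1{p-1},\qquad H_\lambda(x)=\lambda F(x)+\frac1{1+\beta}\sum_{a\in A}d_a(x)^{1+\beta}\quad(\lambda>0).$$

The dual exponent of $p$ is $1+\beta$. Let $X(\lambda)$ be the set of minimizers of $H_\lambda$.

Vectors $\sigma,\tau\in[-1,1]^A$ are *admissible at $x$* if $\sigma_a=\operatorname{sgn}(x_1-a_1)$ whenever $x_1\ne a_1$, and $\tau_a=\operatorname{sgn}(x_2-a_2)$ whenever $x_2\ne a_2$. The subgradients of $H_\lambda$ at $x$ are the vectors

$$\Big(\sum_a\sigma_a\omega_a,\ \sum_a\tau_a\omega_a\Big),\qquad \omega_a=\lambda\hat\omega_a+d_a(x)^\beta,\tag{2.1}$$

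with $\sigma,\tau$ admissible. In particular, $X(\lambda)$ lies in the smallest axis-parallel rectangle containing $A$.

In the interior of a cell, $\sigma$ and $\tau$ are constant sign vectors. Call the cell *degenerate* if $\sigma=\pm\tau$. Different rows have different vectors $\tau$, so each column contains at most two degenerate cells.

**Lemma 2.2.** *The families $\{X(\lambda):\lambda>0\}$ and $\{Y(r):r>0\}$ coincide. A member of these families that lies in a nondegenerate cell is a single point.*

*Proof.* The map $d$ is constant on $X(\lambda)$. Otherwise, by monotonicity and strict convexity of $t^{1+\beta}$, the midpoint of two minimizers would be better than both. It is also constant on $Y(r)$: two different distance vectors with the same value of $F+rD$ are not proportional, so strict convexity of the dual norm applies.

By the chain rule, $x\in Y(r)$ if and only if $x\in X(D(x)^\beta/r)$. Both sets then equal $\{y:d(y)=d(x)\}$. Finally, $d$ is injective on a nondegenerate cell, because its linear part has the independent columns $\sigma$ and $\tau$. □

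Call $\lambda$ *regular* if $X(\lambda)$ consists of one point, denoted $x(\lambda)$. By Lemma 2.2, all other parameters together account for only $O(n)$ active cells.

## 3 Counting the active cells

The threshold at $p=2$ has a simple source. Crossing the horizontal line through $a$ changes the vertical derivative of $H_\lambda$ by at least $2|x_1-a_1|^\beta$. A small horizontal move of length $\Delta$ can offset this by an amount of order $\Delta\sum_a d_a(x)^{\beta-1}$. Remote demand points make this sum large precisely when $\beta>1$, that is, when $p<2$. We first turn this observation into an upper bound, and then into a construction.

### 3.1 An upper bound

For each regular $\lambda$, fix admissible vectors $\sigma,\tau$ at $x(\lambda)$ for which (2.1) vanishes, and put

$$f=\sum_a\sigma_a\hat\omega_a,\qquad g=\sum_a\tau_a\hat\omega_a.$$

Let $\Lambda$ be the set of regular parameters with $f\ge g\ge0$. The regular parameters are covered by eight such classes, which correspond to each other under the symmetries of the square. It therefore suffices to count the cells visited for $\lambda\in\Lambda$.

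We will use the following observation twice. Suppose that $x_1=y_1$ and $x_2>y_2$, and that $\tau$ and $\tau'$ are admissible at $x$ and $y$, respectively. Then

$$\tau_a\ge\tau'_a\qquad\text{and}\qquad \tau_a d_a(x)^\beta-\tau'_a d_a(y)^\beta\ge|d_a(x)^\beta-d_a(y)^\beta|.\tag{3.1}$$

Indeed, if $d_a(x)\ge d_a(y)$, then $a_2<x_2$ and $\tau_a=1$. Otherwise $a_2>y_2$ and $\tau'_a=-1$.

The first consequence is that one coordinate moves monotonically within the class.

**Lemma 3.1.** *If $\lambda\in\Lambda$ and $\lambda'>\lambda$ is regular, then $x_1(\lambda')\le x_1(\lambda)$.*

*Proof.* Put $x=x(\lambda)$. The vector $(\lambda'-\lambda)(f,g)$ is a subgradient of $H_{\lambda'}$ at $x$. Since $g\ge0$, the restriction of $H_{\lambda'}$ to the vertical line through $x$ has a minimizer $y$ with $y_2\le x_2$. Put $\omega'_a=\lambda'\hat\omega_a+d_a(y)^\beta$, and choose $\tau'$ admissible at $y$ with $\sum_a\tau'_a\omega'_a=0$.

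If $y\ne x$, summing (3.1) gives

$$\sum_a|d_a(x)^\beta-d_a(y)^\beta|\le-\lambda g+\lambda'\sum_a\tau'_a\hat\omega_a\le(\lambda'-\lambda)g.$$

If $y=x$, the left side is zero and the final bound still holds. Now $\sigma$ is admissible at $y$, and

$$\sum_a\sigma_a\omega'_a=(\lambda'-\lambda)f+\sum_a\sigma_a\big(d_a(y)^\beta-d_a(x)^\beta\big)\ge(\lambda'-\lambda)(f-g)\ge0.$$

So $H_{\lambda'}$ has a subgradient $(c,0)$ at $y$ with $c\ge0$. No point to the right of $y$ is better than $y$, and uniqueness of $x(\lambda')$ gives the claim. □

The second consequence is that upward moves must be paid for by horizontal moves.

**Lemma 3.2.** *Let $\beta\le1$, and let $\lambda<\lambda'$ belong to $\Lambda$. Put $x=x(\lambda)$, $x'=x(\lambda')$ and $S=\{a\in A:x_2<a_2<x'_2\}$. Then*

$$2\sum_{a\in S}|x'_1-a_1|^\beta\le\sum_{a\in A}\Big||x_1-a_1|^\beta-|x'_1-a_1|^\beta\Big|.$$

*Proof.* We may assume $x_2<x'_2$. Use primes for the quantities fixed at $\lambda'$. Then $\tau'\ge\tau$, so $g'\ge g\ge0$ and

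$$\sum_a\big(\tau'_a d_a(x')^\beta-\tau_a d_a(x)^\beta\big)=\lambda g-\lambda'g'\le0.$$

With $y=(x'_1,x_2)$, this implies

$$\sum_a\big(\tau'_a d_a(x')^\beta-\tau_a d_a(y)^\beta\big)\le\sum_a|d_a(x)^\beta-d_a(y)^\beta|.$$

Every term on the left is nonnegative by (3.1). For $a\in S$ it equals $d_a(x')^\beta+d_a(y)^\beta\ge2|x'_1-a_1|^\beta$. On the right, removing the common summand $|x_2-a_2|$ from both distances can only increase the difference, by concavity of $t^\beta$. □

The weights have now disappeared, and what remains is a counting problem on the line.

**Lemma 3.3.** *Let $2\le p<\infty$, $L\ge1$ and $A\subseteq\{0,\dots,2^L\}^2$. Let $2^L\ge t_0\ge\dots\ge t_m\ge0$, where $m\le2n+1$ and, for each integer $z$, at most four terms lie in $(z-1,z+1)$. Suppose that $S_1,\dots,S_m\subseteq A$ satisfy*

$$2\sum_{a\in S_h}|t_h-a_1|^\beta\le\sum_{a\in A}\Big||t_{h-1}-a_1|^\beta-|t_h-a_1|^\beta\Big|.\tag{3.2}$$

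*Then $\sum_h|S_h|$ is $O(n^{3/2}L^{1/2})$ if $p=2$, and $O(n^{1+1/p}L^{1-2/p}+nL)$ if $p>2$.*

The proof is given in the Appendix.

**Proposition 3.4.** *For $2\le p<\infty$, the upper bounds in (1.1) hold for every $L\ge1$.*

*Proof.* Let $i(x)$ be the number of vertical grid lines with abscissa at most $x_1$. Define $j(x)$ likewise for horizontal lines. Up to a factor of nine, it suffices to count the pairs $(i(x),j(x))$ for $x\in\{x(\lambda):\lambda\in\Lambda\}$.

For each value of $i$ that occurs, select a point with smallest $j$ and a point with largest $j$. Order the distinct selected points by increasing parameter as $x^0,\dots,x^m$, so that $m\le2n+1$. By Lemma 3.1 the numbers $t_h=x^h_1$ are nonincreasing. In particular, two selected points with the same $i$ are consecutive. An interval $(z-1,z+1)$ with integer $z$ involves at most two values of $i$, and so contains at most four of the $t_h$.

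Put $S_h=\{a:x_2^{h-1}<a_2<x_2^h\}$. Step $h$ increases $j$ by at most $|S_h|+1$. The total decrease of $j$ exceeds its total increase by at most $n$. Hence the number of pairs is at most

$$n+1+\sum_h|j(x^h)-j(x^{h-1})|\le O(n)+2\sum_h|S_h|.$$

Lemma 3.2 gives (3.2), and Lemma 3.3 completes the proof. □

### 3.2 A construction

The next lemma is a converse to Lemma 3.2. A one-dimensional inequality suffices to make the trajectory cross a whole bundle of rows in each of many columns.

**Lemma 3.5.** *Let $1<p<\infty$. Let $N,k\ge2$ and $1\le t_0<\dots<t_M$ be integers, with $1\le M\le N$. Divide the intervals $[t_{i-1},t_i]$ into $m$ blocks of consecutive intervals, where $mk\le N$, and let $z_1<\dots<z_m$ be the left ends of the blocks. Suppose that*

$$8k(t_i-z_\ell)^\beta\le N(t_i^\beta-t_{i-1}^\beta)\tag{3.3}$$

*whenever interval $i$ belongs to block $\ell$. Put $T=\max\{N,t_M\}$.*

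*Then there is an instance with at most $4N+5$ demand points and with the following properties.*

1. *Coordinates are nonnegative integers and weights are positive integers, all at most $T^C$, where $C\ge1$ depends only on $p$.*
2. *There are $M(k-1)$ cells, each containing in its interior the unique most robust location for some budget.*
3. *No segment contained in $\mathcal X$ meets the interiors of two of these cells.*

*Proof.* We will choose integers $R_0$, $R$, $1/\eta$ and $W$, in this order. Each is a sufficiently large power of $T$, with an exponent depending only on $\beta$. The demand points are:

- the points $(0,-h\eta)$ for $1\le h\le N$, and the point $(-R_0,0)$;
- for each block $\ell$, the *bundle* of points $(z_\ell,h\eta)$ with $(\ell-1)k<h\le\ell k$;
- for each $u\in\{-R,t_0,\dots,t_M\}$, the *pair* of points $(u,0)$ and $(u,(N+1)\eta)$.

The cells in part 2 are

$$Q=[t_{i-1},t_i]\times[h\eta,(h+1)\eta],\qquad i\text{ in block }\ell,\quad(\ell-1)k<h<\ell k.$$

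They are nondegenerate, since the two points of a pair have equal signs in $\sigma$ and opposite signs in $\tau$. Using the sign vectors of the interior of $Q$, define on all of $Q$

$$G_1(x)=\sum_a\sigma_a d_a(x)^\beta,\qquad G_2(x)=\sum_a\tau_a d_a(x)^\beta.$$

*Estimating $G_1$ and $G_2$.* For $t_0\le t\le t_M$ put

$$\Gamma(t)=(t+R_0)^\beta+Nt^\beta+k\sum_{\ell=1}^m\operatorname{sgn}(t-z_\ell)|t-z_\ell|^\beta.$$

Take $R_0\ge T$ with $R_0^\beta\ge NT^\beta+1$. Then $1\le\Gamma\le V$, where $V=(4N+5)(2R_0)^\beta$. Put

$$s_i=N(t_i^\beta-t_{i-1}^\beta),\qquad\gamma_i=\tfrac12\big(\Gamma(t_{i-1})+\Gamma(t_i)\big),\qquad\varepsilon=\frac1{4V}.$$

Every term of $\Gamma$ is increasing, so $\Gamma(t_i)-\Gamma(t_{i-1})\ge s_i$ and $\gamma_1<\dots<\gamma_M$. Condition (3.3) gives $s_i\ge16$.

Take $R>R_0$ so large that $R^\beta\ge V$ and

$$(1+T/R)^\beta-1+\frac{V+1}{2R^\beta}\le\varepsilon.$$

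On $Q$ we have $0\le d_a(x)-|x_1-a_1|\le(2N+1)\eta$. Take $\eta$ so small that replacing every $d_a(x)$ by $|x_1-a_1|$ changes $G_1$ and $G_2$ by at most $1$. A power of $T$ suffices for $1/\eta$, since $t^\beta$ is Hölder continuous if $\beta\le1$, and has a polynomially bounded derivative on the relevant range otherwise.

After this replacement, the pair at $-R$ contributes $2(R+x_1)^\beta$ to $G_1$, and all other points together contribute at most $V$ in absolute value. In $G_2$ the pairs cancel. Bundles of earlier blocks lie below and to the left, while those of later blocks lie above and to the right. Thus all terms agree with those of $\Gamma(x_1)$, except that of bundle $\ell$, which differs by at most $2k(t_i-z_\ell)^\beta\le s_i/4$. We obtain, on $Q$,

$$\Big|\frac{G_1(x)}{2R^\beta}-1\Big|\le\varepsilon,\qquad|G_2(x)-\Gamma(x_1)|\le\frac{s_i}4+1.\tag{3.4}$$

*Choosing the weights.* The numbers $\varphi_i=2R^\beta/\gamma_i\ge2$ are strictly decreasing. Define preliminary weights $w_a\ge0$ as follows. For $1\le i<M$, both points of the pair at $t_i$ receive $(\varphi_i-\varphi_{i+1})/4$. The lower point at $t_M$ receives $(\varphi_1+\varphi_M-2)/4$, and the upper one receives $(\varphi_1+\varphi_M+2)/4$. All other points receive $0$. On $Q$, telescoping gives

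$$\sum_a\sigma_aw_a=-\varphi_i,\qquad\sum_a\tau_aw_a=-1.$$

Set $\hat\omega_a=\lfloor Ww_a\rfloor+1$, and let $(f,g)$ be the gradient of $F$ in the interior of $Q$. Each coordinate of $(f,g)/W$ is within $(4N+5)/W$ of the corresponding coordinate of $(-\varphi_i,-1)$. For large $W$ we therefore have $f<0$ and $|\varphi_i g/f-1|\le\varepsilon$. By (3.4),

$$\Big|\frac gf\,G_1(x)-\gamma_i\Big|\le3\varepsilon\gamma_i\le1.$$

*Finding the optimal points.* Let $E=G_2-(g/f)G_1$. On the left side of $Q$,

$$E\le\Gamma(t_{i-1})-\gamma_i+\frac{s_i}4+2\le-\frac{s_i}4+2<0.$$

Similarly $E>0$ on the right side. Hence $E(x)=0$ at some interior point $x$. For $\lambda=-G_1(x)/f>0$, the gradient $(G_1+\lambda f,\ G_2+\lambda g)$ of $H_\lambda$ vanishes at $x$. Proposition 2.1 and Lemma 2.2 now give part 2.

For part 3, note that $E$ vanishes at every point of $\mathcal X$ in the interior of $Q$. Suppose that a segment in $\mathcal X$ meets this interior and leaves $Q$ at $y$. Then $E(y)=0$, so $y$ is not on a vertical side. The segment therefore enters the interior of the cell directly above or below $Q$, and the corresponding function $E'$ of that cell also vanishes at $y$. Both cells have the same $f$ and the same $G_1(y)$. With $\lambda=-G_1(y)/f>0$, we obtain the contradiction

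$$|E'(y)-E(y)|=2\sum_{a:\,a_2=y_2}\big(\lambda\hat\omega_a+d_a(y)^\beta\big)>0.$$

Finally, scale all coordinates by $1/\eta$ and translate them to be nonnegative. This multiplies $F$ and $D$ by the same factor, so it preserves parts 2 and 3 and gives part 1. □

### 3.3 Particular choices of the norm

Let $n$ be sufficiently large in terms of $p$, let $c_p\log n\le L\le n$, and set

$$N=\Big\lfloor\frac{n-5}4\Big\rfloor,\qquad J=\Big\lfloor\frac L{10C}\Big\rfloor.$$

For large $c_p$ we have $J=\Theta(L)$ and $1\le J\le N/2$. Each application of Lemma 3.5 below has $T\le N^{O(1)}2^J$. Thus $T^C\le2^L$, again for large $c_p$.

For an integer $b\ge1$, define the increasing integer sequence

$$u_{hb+j}=2^h(b+j),\qquad h\ge0,\quad0\le j<b.$$

It satisfies $u_{bJ}=b2^J$ and

$$\frac{u_i}{2b}\le u_i-u_{i-1}\le\frac{u_i}b.\tag{3.5}$$

#### 3.3.1 Exponents between one and two

Here $\beta>1$. Use one block, with $k=M=N$ and

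$$t_i=t_0+i,\qquad t_0=\big\lceil(8N^\beta)^{1/(\beta-1)}\big\rceil.$$

Since $t_i^\beta-t_{i-1}^\beta\ge t_0^{\beta-1}\ge8N^\beta$, condition (3.3) holds. This gives $N(N-1)$ active cells, matching the trivial bound $(n+1)^2$.

#### 3.3.2 The Euclidean error

Here $\beta=1$. Put $b=\lfloor\sqrt{N/J}\rfloor$ and $k=\lfloor N/(16b)\rfloor$. Starting from $t_0=1$, place $m=b$ translates of the sequence $u_0,\dots,u_{bJ}$ end to end, one for each block.

Then $M=b^2J$ lies between $N/4$ and $N$, and $mk\le N$. By (3.5), $t_i-z_\ell\le2b(t_i-t_{i-1})$, which gives (3.3). The number of active cells is at least

$$M(k-1)=\Omega(n^{3/2}L^{1/2}).$$

#### 3.3.3 Exponents larger than two

Here $\beta<1$, and each term of the bound comes from its own instance. For the first, put

$$b=\Big\lfloor\frac N{2J}\Big\rfloor,\qquad M=bJ,\qquad t_i=u_i,\qquad k=\Big\lfloor\big(\beta Nb^{\beta-1}/16\big)^{1/(1+\beta)}\Big\rfloor.$$

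Form blocks of $k$ intervals, the last possibly shorter. Then $N/4\le M\le N/2$ and $mk\le M+k\le N$. By (3.5) and concavity,

$$t_i-z_\ell\le\frac{kt_i}b,\qquad t_i^\beta-t_{i-1}^\beta\ge\frac{\beta t_i^\beta}{2b},$$

so (3.3) follows from the choice of $k$. Since $\beta/(1+\beta)=1/p$ and $(1-\beta)/(1+\beta)=1-2/p$, we obtain $\Omega(n^{1+1/p}L^{1-2/p})$ active cells.

For the second instance, use one block with $t_i=2^i$, $M=J$ and $k=\lfloor(1-2^{-\beta})N/8\rfloor$. Condition (3.3) is immediate, and there are $\Omega(nL)$ active cells.

#### 3.3.4 The maximum error and the sum of errors

These are the classical bicriteria problems of [6] and [9], and we only record the count. Let $\Phi(x)=\Phi_1(x_1)+\Phi_2(x_2)$ be convex, and affine on each cell. The set of minimizers of $F+r\Phi$ is determined by the signs of its slopes in the columns and rows. There are $O(n)$ slopes, each affine in $r$. So only $O(n)$ sets of minimizers occur, and each lies in one cell, as in Proposition 2.1.

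For $p=\infty$, take $\Phi=D=\sum_a d_a$. For $p=1$, the function $D=\max_a d_a$ is the maximum of four affine functions with gradients $(\pm1,\pm1)$. A point of $\mathcal X$ at which only one of them, $\Phi$, attains the maximum minimizes $F+r\Phi$ locally, and hence globally. All other points of $\mathcal X$ lie on six lines, each meeting $O(n)$ cells.

For the lower bound, take $A=\{(i,i):1\le i\le n\}$, with weight $n$ at $(1,1)$ and weight $1$ elsewhere. Inside the cell $[i,i+1]^2$, for $1\le i\le n/2-1$, the gradient of $F$ is a positive multiple of $(1,1)$. For both norms the gradient of $D$ is a negative multiple of $(1,1)$. All these cells are therefore active.

Together with Proposition 3.4, the four cases prove our main result.

**Theorem 3.6.** *For each fixed $1\le p\le\infty$ there is a constant $c_p$ such that (1.1) holds whenever $c_p\log n\le L\le n$. The upper bounds allow arbitrary positive real weights. The lower bounds are attained with integer weights at most $2^L$.*

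For the Euclidean error, the count also determines the effort needed to write down the trajectory.

**Corollary 3.7.** *Let $p=2$ and $A\subseteq\{0,\dots,2^L\}^2$, with $L\ge1$. Then $\mathcal X$ is a union of $O(n^{3/2}L^{1/2})$ convex sets, each given by $O(1)$ strict or weak linear inequalities. These sets can be found with $O(n^{3/2}L^{1/2}\log n)$ arithmetic operations and comparisons. For $c_2\log n\le L\le n$, there are instances in which every representation of $\mathcal X$ as a union of convex sets needs $\Omega(n^{3/2}L^{1/2})$ sets.*

*Proof.* Fix a vertex, an open edge or an open cell of the grid. On this face, (2.1) can be made to vanish exactly when

$$\Big|\sum_{a:\,a_j\ne x_j}\operatorname{sgn}(x_j-a_j)\,\omega_a\Big|\le\sum_{a:\,a_j=x_j}\omega_a\qquad(j=1,2).$$

Since $\beta=1$, these are four linear inequalities in $(x,\lambda)$. Their coefficients are obtained from sums of $1$, $a_1$, $a_2$ and $\hat\omega_a$ over $O(1)$ quadrants. A range tree with fractional cascading [3, Chapter 5], equipped with prefix sums, supplies these in $O(\log n)$ operations after $O(n\log n)$ preprocessing. Eliminating $\lambda>0$ gives the intersection of $\mathcal X$ with the face.

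The sets $X(\lambda)$ are nonempty, convex and uniformly bounded, and the map $\lambda\mapsto X(\lambda)$ has a closed graph. Hence $\mathcal X$ is connected, and so is the intersection graph of the active cells. Limit points as $\lambda\to\infty$ are Weber points, so one of the at most nine cells meeting the Weber set is active. These cells are found by computing weighted medians. A graph search from them, storing visited cells in a balanced tree, finds all active cells with $O(\log n)$ operations each. Proposition 3.4 gives the upper bounds.

The lower bound follows from Section 3.3.2 and part 3 of Lemma 3.5. □

The linear bounds for $p=1$ and $p=\infty$ do not extend to all polyhedral norms, as the following example shows.

**Example 3.1.** Consider a weighted sum of errors $\|u\|=\sum_a|u_a|/v_a$, for which $D=\max_a v_ad_a$. Let $N\ge2$ and $y_i=4N+2i$ for $0\le i\le N$. Take the points $a^i=(y_i/2+1,-(-1)^i)$, with $v_{a^i}=y_i$. Add the points $(y_i,1)$ and $(0,i/(12N^2))$ for $0\le i\le N$, and the points $(7N,\pm1)$, all with $v_a=1$. Give the last two points weight $3N+3$ and all others weight $1$.

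The rectangle $[4N,6N]\times[0,1/(12N)]$ consists of $N^2$ cells. On it,

$$v_{a^i}d_{a^i}(x)=\tfrac12x_1^2-\tfrac12(x_1-y_i)^2+(-1)^iy_ix_2,$$

and the last term has absolute value at most $1/2$. In the column $y_{i-1}\le x_1\le y_i$, only $a^{i-1}$ and $a^i$ can attain the maximum defining $D$. The first does so alone on the left side, and the second alone on the right side. They therefore tie at an interior point of each cell.

Their gradients generate the cone $\{\xi:\xi_1\ge|\xi_2|\}$, which contains $-\nabla F\ne0$ by the choice of weights. So each such point minimizes $F+rD$ for some $r>0$. All $N^2$ cells are active, with only $3N+5$ demand points.

## 4 Conclusions and extensions

We have determined the worst-case number of cells visited by the most robust location for every fixed $l_p$ error norm, in the range $c_p\log n\le L\le n$. A search through linearly many cells suffices for a single budget [1]. Among the $l_p$ norms, linearly many cells suffice for the biobjective problem only when $p=1$ or $p=\infty$. For $1<p<2$, quadratically many cells may be needed even with data of polynomial magnitude. For $p\ge2$, the count is $o(n^2)$ whenever $L=o(n)$.

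The lower bounds concern the size of the trajectory and of the efficient set. They do not restrict algorithms for a single budget or implicit representations. Lemma 3.1 compares two coordinates and assumes that the facility may be placed anywhere, so higher dimensions and constrained problems remain open.

## 5 Appendix

*Proof of Lemma 3.3.* Recall that $0<\beta\le1$. Put $I_h=[t_h,t_{h-1}]$ and $\Delta_h=t_{h-1}-t_h$. If $\Delta_h=0$, then (3.2) forces $a_1=t_h$ for all $a\in S_h$. Such steps contribute at most $4n$ in total, and we discard them. For the remaining steps define

$$\mu_h(z)=|t_{h-1}-z|+|t_h-z|\ge\Delta_h.$$

We first show that, for each integer $z\in[0,2^L]$,

$$\sum_h\frac{\Delta_h}{\mu_h(z)}\le6L.\tag{5.1}$$

At most five intervals $I_h$ meet $(z-1,z+1)$, and each contributes at most $1$. The ends of any other interval lie on the same side of $z$, at distances $u,u'\in[1,2^L]$. Its contribution is

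$$\frac{|u-u'|}{u+u'}\le\tfrac12|\ln u-\ln u'|.$$

These bounds telescope on each side of $z$ and sum to at most $L$, proving (5.1).

Next take $u=|t_h-a_1|$ and $u'=|t_{h-1}-a_1|$. Since $\beta\le1$,

$$\mu_h(a_1)^\beta\le2u^\beta+|u^\beta-u'^\beta|,\qquad |u^\beta-u'^\beta|\le\Delta_h\max\{u,u'\}^{\beta-1}\le2\Delta_h\mu_h(a_1)^{\beta-1}.$$

Combining these inequalities with (3.2) gives

$$\sum_{a\in S_h}\mu_h(a_1)^\beta\le4\Delta_h\sum_{a\in A}\mu_h(a_1)^{\beta-1}.\tag{5.2}$$

Fix a positive integer $k$. Sort the abscissae $a_1$, with multiplicity, and let $Z$ consist of the values in positions $k,2k,3k,\dots$. Then $|Z|\le n/k$, and an interval disjoint from $Z$ contains fewer than $k$ abscissae.

Steps with $|S_h|<2k$ contribute $O(nk)$. Call the other steps *long*. For a long step, let $z_h$ minimize $\mu_h$ over $Z$, and put $r_h=\mu_h(z_h)$. By convexity, $\{z:\mu_h(z)<r_h\}$ is an interval, and it is disjoint from $Z$. Hence at least half of the points of $S_h$ satisfy $\mu_h(a_1)\ge r_h$. From (5.2),

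$$|S_h|\le8\sum_{a\in A}\Delta_h\,\mu_h(a_1)^{\beta-1}r_h^{-\beta}.\tag{5.3}$$

*The case $\beta=1$.* Here $|S_h|\le8n\Delta_h/\mu_h(z_h)$. Group the long steps by $z_h$ and apply (5.1). They contribute at most $48n^2L/k$. Taking $k=\lceil\sqrt{nL}\rceil$ gives the stated bound.

*The case $\beta<1$.* Fix $a\in A$, and sum its term in (5.3) over the long steps. If $\mu_h(a_1)\le4r_h$, that term is at most $4\Delta_h/\mu_h(a_1)$. By (5.1), these terms total at most $24L$.

For the other long steps, the triangle inequality gives

$$\big|\mu_h(a_1)-2|z_h-a_1|\big|\le r_h<\tfrac14\mu_h(a_1),$$

and therefore

$$0<|z_h-a_1|\le\mu_h(a_1)\le3|z_h-a_1|.\tag{5.4}$$

For $z\in Z$, let $U_z$ be the union of the intervals $I_h$ of these steps with $z_h=z$, and let $\ell_z$ be its length. The following sums run over those $z$ with $\ell_z>0$. The intervals $I_h$ have disjoint interiors, and $|t-z_h|\le r_h$ for $t\in I_h$. By (5.4), the terms under consideration total at most

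$$\sum_z|z-a_1|^{\beta-1}\int_{U_z}|t-z|^{-\beta}\,dt\le\frac2{1-\beta}\sum_z\Big(\frac{\ell_z}{|z-a_1|}\Big)^{1-\beta}.$$

Here we used that, among sets of a given length, an interval centered at $z$ maximizes the integral. By (5.4) and (5.1),

$$\sum_z\frac{\ell_z}{|z-a_1|}\le3\sum_h\frac{\Delta_h}{\mu_h(a_1)}\le18L.$$

Hölder's inequality thus bounds the preceding total by $\frac2{1-\beta}(n/k)^\beta(18L)^{1-\beta}$. Summing over $a$ and adding the steps that are not long, we obtain

$$\sum_h|S_h|=O\big(nk+nL+n(n/k)^\beta L^{1-\beta}\big).$$

The choice $k=\lceil(n^\beta L^{1-\beta})^{1/(1+\beta)}\rceil=\lceil n^{1/p}L^{1-2/p}\rceil$ completes the proof. □
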